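\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\title{Complete the square, then take one step:\\ short proofs for the dynamics of feedback alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Direct Feedback Alignment (DFA) due to Refinetti, d'Ascoli, Ohana and Goldt rests on two exact statements. In shallow networks with high-dimensional inputs, learning follows a closed system of ODEs. In deep linear networks, the weights factor through the feedback matrices. We give short, self-contained proofs of both. For the first, completing a square in the ODEs shows that the overlap matrix cannot become singular in finite time. Convergence then follows from an inequality for a single step of training. The argument covers sigmoidal, linear and ReLU networks, and it proves the regularity of the ODEs that earlier limit theorems assume. For the second, a single substitution replaces the induction over layers and restores some factors missing from the original formula.
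\end{abstract}

\section*{Introduction}

A learning rule for a deep network has to turn an error observed at the output into an update for every layer. Take a network with input $h_0=x$, pre-activations $a_l=W_lh_{l-1}$, activations $h_l=g(a_l)$, and output error $e$ at layer $L$. The rules of interest here have the form $\delta W_l=-\eta\,\delta a_l\,h_{l-1}^\top$ with $\delta a_L=e$. They differ in the signal sent to the hidden layers:
\[
\delta a_l^{\rm BP}=(W_{l+1}^\top\delta a_{l+1})\odot g'(a_l),
\qquad
\delta a_l^{\rm DFA}=(F_le)\odot g'(a_l).
\]
Back-propagation (BP) computes the gradient. DFA \citep{nokland}, a variant of the feedback alignment (FA) of \citet{lillicrap}, uses fixed matrices $F_l$ and never consults the downstream weights.

\citet{refinetti} explain why such a rule can learn. Their paper has no numbered theorems. Its first main result is a system of ODEs that gives the test error of a two-layer student in the limit of large input dimension. Its second is the \emph{weak weight alignment} of deep linear networks. We prove these as Theorems~\ref{thm:ode} and~\ref{thm:wa}.

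\paragraph{Related Work}
The ODEs extend those found for BP by \citet{saad} and \citet{biehl}. \citet{refinetti} derive them heuristically and refer for a proof to the method of \citet{goldt}. That method treats bounded smooth activations, through moment estimates and a coupling argument, and gives a mean error of order $N^{-1/2}$.

Later proofs are more general, and take the regularity of the ODEs as a hypothesis. \citet{veiga} fill gaps in the coupling proof and assume a Lipschitz vector field. They point out that this fails for ReLU when two units are parallel, and that a lower bound on the overlap matrix would restore it. They leave that bound as an assumption. \citet{benarous} use tightness and a martingale problem, for a locally Lipschitz drift. \citet{collins} allow general input covariances and work up to the exit time from a region where the coefficients are regular.

Comparing a Markov chain with an ODE through the mean and variance of its increments is classical; see \citet{darling}, and \citet{reents} for on-line learning. We claim no novelty for that principle, nor for the Gaussian differentiation formula of \citet{price} used below.

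For linear networks, alignment was analysed by \citet{lillicrap} with two layers, by \citet{frenkel} with one training example, and by \citet{girotti} with simultaneously diagonal weights. The idea of summing the updates from zero initial weights is taken from \citet{refinetti}, who combine it with an induction over layers.

\paragraph{Contributions}
\begin{enumerate}
\item We complete a square in the equations of motion and obtain $S(\alpha)\succeq\exp(-\alpha)S(0)$ for the overlap matrix $S$. To our knowledge this observation is new. It removes the need for any separate treatment of ReLU.
\item We deduce the ODE limit, at rate $N^{-1/2}$, from one inequality for a capped squared error. The proof has no auxiliary process, tightness argument or exit-time analysis, and evaluates none of the Gaussian integrals. Besides elementary probability, it uses only basic ODE theory and the maximal inequality for non-negative supermartingales.
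\item We prove weak weight alignment in two lines, with a formula for the alignment matrices that is valid for arbitrary feedback matrices.
\end{enumerate}

\section{A deterministic learning curve}
\label{sec:shallow}

A student with $K$ hidden nodes learns from a teacher with $M$ hidden nodes. Each step uses a fresh input $x\sim\mathcal N(0,I_N)$, independent of the current weights of both networks. Write
\[
\lambda=\frac{W_1x}{\sqrt N},\quad \nu=\frac{\tilde W_1x}{\sqrt N},\quad
\hat y=W_2\cdot g(\lambda),\quad y=\tilde W_2\cdot g(\nu),\quad e=\hat y-y .
\]
The activation $g$ is Lipschitz, and $g'$ is a bounded measurable version of its derivative. One step of DFA is
\begin{equation}
\label{eq:update}
W_1\leftarrow W_1-\frac{\eta}{\sqrt N}\,e\,\big(F_1\odot g'(\lambda)\big)x^\top,
\qquad
W_2\leftarrow W_2-\frac{\eta}{N}\,e\,g(\lambda).
\end{equation}
The quantities $K$, $M$, $\eta>0$, $F_1$, $\tilde W_2$ and the initial value of $W_2$ do not depend on $N$. If some of them are random, we condition on them.

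\paragraph{The equations of motion}
Given the weights, $z=(\lambda,\nu)$ is a centred Gaussian vector whose covariance is the overlap matrix
\[
S=\begin{pmatrix}Q&R\\R^\top&T\end{pmatrix}=UU^\top,
\qquad
U=\frac1{\sqrt N}\begin{pmatrix}W_1\\ \tilde W_1\end{pmatrix}.
\]
The test error $\epsilon_g=\frac12\EE e^2$ is therefore a function of the order parameters $m=(S,W_2)$. The equations of \citet{refinetti} keep $T$ constant and read, with averages over $z\sim\mathcal N(0,S)$,
\begin{equation}
\label{eq:eom}
\begin{aligned}
\frac{\dd R^{kn}}{\dd\alpha}&=-\eta F_1^k\,\EE[g'(\lambda^k)\nu^ne],
\qquad\qquad
\frac{\dd W_2^k}{\dd\alpha}=-\eta\,\EE[g(\lambda^k)e],\\
\frac{\dd Q^{k\ell}}{\dd\alpha}&=-\eta F_1^k\,\EE[g'(\lambda^k)\lambda^\ell e]
-\eta F_1^\ell\,\EE[g'(\lambda^\ell)\lambda^ke]
+\eta^2F_1^kF_1^\ell\,\EE[g'(\lambda^k)g'(\lambda^\ell)e^2].
\end{aligned}
\end{equation}
We write $m_\mu=(S_\mu,W_{2,\mu})$ for the order parameters of the network after $\mu$ steps, and $|\cdot|$ for the Euclidean or Frobenius norm.

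\begin{theorem}[The equations of motion are asymptotically exact]
\label{thm:ode}
Let $m(0)=(S(0),W_{2,0})$ with $S(0)\succeq0$. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $S(0)$ is positive definite;
\item[(b)] $g$ is $C^3$, with $g'$, $g''$ and $g'''$ bounded.
\end{enumerate}
Then \eqref{eq:eom} has a unique solution $m(\alpha)$ with $S(\alpha)\succeq0$, and it exists for all $\alpha\ge0$. Put $\delta_N=1/N+\EE|S_0-S(0)|^2$. For every $\tau>0$ there is a constant $C$ such that, for all $N$ and all $0<\varepsilon\le1$,
\begin{equation}
\label{eq:prob}
\PP\Big(\max_{\mu\le\tau N}|m_\mu-m(\mu/N)|\ge\varepsilon\Big)\le\frac{C\delta_N}{\varepsilon^2}.
\end{equation}
The same bound holds for $|\epsilon_g(m_\mu)-\epsilon_g(m(\mu/N))|$. If $g$ is bounded, then also
\begin{equation}
\label{eq:ms}
\max_{\mu\le\tau N}\EE|m_\mu-m(\mu/N)|^2\le C\delta_N .
\end{equation}
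\end{theorem}

Suppose the first-layer entries are independent centred Gaussians, of variance $\sigma_0^2>0$ for the student and $1$ for the teacher. Then $S(0)=\diag(\sigma_0^2I_K,I_M)$ and $\delta_N=O(1/N)$, so case (a) covers ReLU networks. Case (b) covers $g(x)=\erf(x/\sqrt2)$ and $g(x)=x$ from any initial condition. This includes the zero student, from which \citet{refinetti} derive the alignment phase (App.~\ref{app:zero}).

We explain the two ideas of the proof here and give it in full in App.~\ref{app:ode}.

\subsection{Completing the square keeps the overlaps non-degenerate}

Let $u=\big(-\eta e\,F_1\odot g'(\lambda),\,0\big)\in\reals^{K+M}$. The first update in \eqref{eq:update} is $U\leftarrow U+ux^\top/N$. Since $Ux=z$, it gives the exact identity
\begin{equation}
\label{eq:step}
N(m_{\mu+1}-m_\mu)=\Big(uz^\top+zu^\top+\frac{|x|^2}{N}\,uu^\top,\ -\eta e\,g(\lambda)\Big).
\end{equation}
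Replacing $|x|^2/N$ by $1$ and averaging gives the right-hand side of \eqref{eq:eom}, which we call $f(m)$. Because $\EE zz^\top=S$, the equations for $Q$, $R$ and $T$ together say
\begin{equation}
\label{eq:square}
\boxed{\ \frac{\dd S}{\dd\alpha}=\EE\big[(z+u)(z+u)^\top\big]-S.\ }
\end{equation}
The first term is positive semidefinite. Hence $\exp(\alpha)S(\alpha)$ is non-decreasing in the semidefinite order, and
\begin{equation}
\label{eq:lower}
S(\alpha)\succeq\exp(-\alpha)\,S(0).
\end{equation}
An average over a non-degenerate Gaussian depends smoothly on the covariance, even when the integrand jumps. In case (a), the solution thus never reaches a point where the kink of the ReLU could matter.

\subsection{One step controls the whole trajectory}

We only need $f$ to be Lipschitz in a tube of some radius $\rho$ around the solution. Measure the error by
\begin{equation}
\label{eq:V}
V_\mu=\min\big(|m_\mu-m(\mu/N)|^2,\ \rho^2\big)+\frac1N .
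\end{equation}
Inside the tube, expanding the square shows that one step multiplies $V_\mu$ by at most $1+C/N$ on average. Outside the tube, $V_\mu$ already has its largest possible value and cannot grow. So we never have to ask what the network does far from the solution. Over $\tau N$ steps the total factor is at most $\exp(C\tau)$.

\section{Why do weights align in deep linear networks?}
\label{sec:deep}

Now let $g(x)=x$, with any depth $L\ge2$ and any widths. Set $F_L=I$, so that every layer follows the same rule:
\begin{equation}
\label{eq:linear}
W_l^{t+1}=W_l^t-\eta F_le_t(h_{l-1}^t)^\top,
\qquad h_l^t=W_l^th_{l-1}^t,\qquad h_0^t=x_t .
\end{equation}
The inputs $x_t$, the errors $e_t$ and the matrices $F_1,\dots,F_{L-1}$ are arbitrary.

\subsection{Weight alignment from one substitution}

\begin{theorem}[Weak weight alignment]
\label{thm:wa}
If all weights start at zero, then at every time $t$,
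\[
W_1^t=F_1A_1^t,\qquad W_l^t=F_lA_l^tF_{l-1}^\top\quad(2\le l\le L),
\]
where the alignment matrices are
\begin{equation}
\label{eq:A}
A_1^t=-\eta\sum_{s<t}e_sx_s^\top,
\qquad
A_l^t=\eta^2\sum_{r<s<t}\big(h_{l-2}^s\cdot h_{l-2}^r\big)\,e_se_r^\top .
\end{equation}
\end{theorem}

\begin{proof}
Summing \eqref{eq:linear} gives $W_l^t=-\eta F_l\sum_{s<t}e_s(h_{l-1}^s)^\top$, which is the claim for $l=1$. For $l\ge2$, the same formula for $W_{l-1}^s$, applied to $h_{l-2}^s$, gives $h_{l-1}^s=-\eta F_{l-1}\sum_{r<s}(h_{l-2}^s\cdot h_{l-2}^r)\,e_r$. Substitute this into the first formula.
\end{proof}

The theorem includes direct random target projection \citep{frenkel}, where $e_t=-y_t$. It also includes FA, which in a linear network is DFA with feedback matrices $F_l\cdots F_{L-1}$. For mini-batches, let $r$ and $s$ label samples and read ``$<$'' as ``used at an earlier step than''. App.~\ref{app:wa} compares \eqref{eq:A} with the original expression.

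\subsection{From weights to gradients}

The passage to gradient alignment is as in \citet{refinetti}. Suppose that $A_l=c_lI$ for all $l\ge2$, which they call strong weight alignment, and put $G_l=F_l^\top F_l$. Then
\[
\delta a_l^{\rm BP}=W_{l+1}^\top\cdots W_L^\top e=c_{l+1}\cdots c_L\,F_l\,G_{l+1}\cdots G_{L-1}\,e .
\]
If $G_2=\dots=G_{L-1}=I$, this equals $c_{l+1}\cdots c_L\,\delta a_l^{\rm DFA}$. The two signals are proportional, and they point the same way when the product of the constants is positive.

\section{Where does the description stop?}

\paragraph{Singular initial conditions}
Theorem~\ref{thm:ode} becomes false if both (a) and (b) are dropped. Two sequences of ReLU students whose initial order parameters converge to those of the zero student can have different learning curves (App.~\ref{app:zero}).

\paragraph{Long times}
The theorem concerns $\tau N$ steps for an arbitrary fixed $\tau$. \citet{refinetti} also describe which minimum DFA eventually selects (``degeneracy breaking'') and how often a ReLU student recovers its teacher. They support these descriptions with fixed-point arguments and simulations. We do not prove those long-time statements.

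\appendix

\section{Proof of the ODE limit}
\label{app:ode}

Constants $C$ may change from line to line. They may depend on $\tau$, on $m(0)$ and on the fixed parameters of the model, but not on $N$, $\mu$ or $\varepsilon$.

\paragraph{The vector field is locally Lipschitz}
The entries of $f$, and $\epsilon_g$, are polynomials in $W_2$. Their coefficients are linear combinations of averages $\Psi(S)=\EE\psi(z)$, where $\psi$ is a product of factors $z_i$, $g(z_i)$ and $g'(z_i)$. Each such $\psi$ grows at most polynomially. For $S\succ0$ we have $\Psi(S)=\int\psi\,p_S$, with $p_S$ the Gaussian density. Differentiating the density shows that $\Psi$ is smooth there. In case (a) we take $\Omega=\{(S,W_2):S\succ0\}$.

In case (b), $\psi$ is $C^2$ and its first two derivatives also grow at most polynomially. For $S\succ0$ and symmetric $H$, the derivative of $p_S$ in the direction $H$ is $\frac12\sum_{ij}H_{ij}\partial_i\partial_jp_S$, as one sees from the Fourier transform. Two integrations by parts give Price's formula
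\[
\frac{\dd}{\dd s}\Psi(S+sH)\Big|_{s=0}=\frac12\sum_{ij}H_{ij}\,\EE\,\partial_i\partial_j\psi(z).
\]
So $\Psi$ is Lipschitz on bounded subsets of the convex cone $S\succ0$. The same is true on the closed cone, where $\Psi(S)=\EE\psi(S^{1/2}\zeta)$, $\zeta\sim\mathcal N(0,I)$, is continuous. For a general symmetric $S$, evaluate all averages at the nearest positive semidefinite matrix, keeping the term $-S$ in \eqref{eq:square} as it is. This projection is $1$-Lipschitz, and we take $\Omega$ to be the whole space.

In both cases, $f$ and $\epsilon_g$ are locally Lipschitz on an open set $\Omega$ containing $m(0)$.

\paragraph{The solution is global}
The Picard--Lindel\"of theorem gives a unique maximal solution in $\Omega$. It satisfies \eqref{eq:square}, hence \eqref{eq:lower}, and in particular $S\succeq0$. Conversely, every solution with $S\succeq0$ satisfies \eqref{eq:lower} and so lies in $\Omega$. This proves uniqueness.

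Since $T$ is constant, so is $\EE y^2$, and
\begin{equation}
\label{eq:W2}
\frac{\dd}{\dd\alpha}|W_2|^2=-2\eta\,\EE[\hat y(\hat y-y)]\le\frac\eta2\,\EE y^2 .
\end{equation}
On a bounded time interval $W_2$ is therefore bounded, so $|u|\le C(1+|z|)$. Then \eqref{eq:square} gives $\frac{\dd}{\dd\alpha}\tr S\le C(1+\tr S)$, so $S$ is bounded too. Together with \eqref{eq:lower}, this confines the solution to a compact subset of $\Omega$. It thus exists for all times.

\paragraph{The one-step inequality}
Choose $\rho\in(0,1]$ so that the closed $\rho$-neighbourhood of $m([0,\tau])$ lies in $\Omega$. On this compact tube, $f$ and $\epsilon_g$ are bounded and Lipschitz. In particular, for $\mu+1\le\tau N$,
\begin{equation}
\label{eq:euler}
N\big[m\big(\tfrac{\mu+1}N\big)-m\big(\tfrac\mu N\big)\big]=f\big(m\big(\tfrac\mu N\big)\big)+O(1/N).
\end{equation}
Put $\Delta_\mu=m_\mu-m(\mu/N)$ and $\xi=N(\Delta_{\mu+1}-\Delta_\mu)$. Let $\EE_\mu$ be the expectation given the history up to step $\mu$, under which $z\sim\mathcal N(0,S_\mu)$.

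Suppose $|\Delta_\mu|\le\rho$. Then $m_\mu$ is bounded, and so is each moment of $z$, $u$ and $e\,g(\lambda)$. Moreover $\EE(|x|^2/N-1)^2=2/N$, and $\EE(|x|^2/N)^4\le\EE x_1^8$ by Jensen's inequality. Subtract \eqref{eq:euler} from \eqref{eq:step} and apply Cauchy--Schwarz to the term containing $|x|^2/N$. This gives
\[
\EE_\mu\xi=f(m_\mu)-f(m(\mu/N))+O(N^{-1/2}),\qquad \EE_\mu|\xi|^2\le C .
\]
Hence $|\EE_\mu\xi|\le C(|\Delta_\mu|+N^{-1/2})$. Using $2|\Delta_\mu|N^{-1/2}\le|\Delta_\mu|^2+1/N$, we obtain
\begin{equation}
\label{eq:onestep}
\EE_\mu|\Delta_{\mu+1}|^2
=|\Delta_\mu|^2+\frac2N\,\Delta_\mu\cdot\EE_\mu\xi+\frac{\EE_\mu|\xi|^2}{N^2}
\le|\Delta_\mu|^2+\frac CN\Big(|\Delta_\mu|^2+\frac1N\Big).
\end{equation}
For the capped error \eqref{eq:V}, it follows that
\begin{equation}
\label{eq:super}
\EE_\mu V_{\mu+1}\le(1+C/N)\,V_\mu .
\end{equation}
If instead $|\Delta_\mu|>\rho$, then $V_{\mu+1}\le\rho^2+1/N=V_\mu$. So \eqref{eq:super} always holds.

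\paragraph{Conclusion}
By \eqref{eq:super}, $X_\mu=(1+C/N)^{-\mu}V_\mu$ is a non-negative supermartingale, with $\EE X_0\le\delta_N$. The maximal inequality states that $\PP(\max_\mu X_\mu\ge a)\le\EE X_0/a$ for every $a>0$. If $|\Delta_\mu|\ge\varepsilon$, then $X_\mu\ge\exp(-C\tau)\rho^2\varepsilon^2$. This proves \eqref{eq:prob}. For the test error, apply \eqref{eq:prob} with $\rho\varepsilon/\Lambda$ in place of $\varepsilon$, where $\Lambda\ge1$ is a Lipschitz constant of $\epsilon_g$ on the tube.

If $g$ is bounded, the cap can be dropped. By \eqref{eq:update}, each step multiplies $1+|W_2|$ by at most $1+C/N$, so $W_2$, $e$ and $u$ are bounded up to step $\tau N$. When $|\Delta_\mu|>\rho$, Eq.~\eqref{eq:step} then gives $\EE_\mu|\xi|^2\le C(1+\tr S_\mu)\le C|\Delta_\mu|^2$. By Minkowski's inequality, $\EE_\mu|\Delta_{\mu+1}|^2\le(1+C/N)^2|\Delta_\mu|^2$. Thus \eqref{eq:onestep} holds outside the tube as well. Adding $1/N$ to both sides, taking expectations and iterating yields \eqref{eq:ms}. \qed

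\medskip
The same proof applies to BP, with $W_2$ in place of $F_1$ in the definition of $u$.

\section{Dynamics near the zero student}
\label{app:zero}

Nothing in this section is needed for the two theorems.

\paragraph{Sigmoidal students start by aligning}
We repeat the early-time calculation of \citet{refinetti}, with remainders. Take $g(x)=\erf(x/\sqrt2)$, $T=I$ and $Q=R=W_2=0$ at $\alpha=0$. Since $f$ is locally Lipschitz, $m(\alpha)=m(0)+\alpha f(m(0))+O(\alpha^2)$. We have $g(0)=0$, $g'(0)=\sqrt{2/\pi}$ and $\EE[\nu^ng(\nu^n)]=1/\sqrt\pi$, so
\[
W_2=O(\alpha^2),\qquad Q=O(\alpha),\qquad R^{kn}=\frac{\sqrt2}{\pi}\,\eta F_1^k\tilde W_2^n\,\alpha+O(\alpha^2).
\]
For centred jointly Gaussian $a$ and $b$, one has \citep{saad}
\[
\EE[g(a)g(b)]=\frac2\pi\arcsin\frac{\EE ab}{\sqrt{(1+\EE a^2)(1+\EE b^2)}} .
\]
Hence $\dd W_2^k/\dd\alpha=\frac{\sqrt2}{\pi}\eta\sum_n\tilde W_2^nR^{kn}+O(\alpha^2)$, and
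\[
W_2(\alpha)=\frac{\eta^2|\tilde W_2|^2}{\pi^2}\,\alpha^2F_1+O(\alpha^3).
\]

\paragraph{For ReLU students the limit is not determined}
Take $g(x)=x_+$, $K=M=1$, $\eta=F_1=\tilde W_2=T=1$, and $W_2=0$ initially.

First start from $W_1=-\tilde W_1/\sqrt N$. Then $\lambda$ and $\nu$ have opposite signs and $e=-\nu_+$, so both updates in \eqref{eq:update} vanish almost surely. The overlap stays at $R=-N^{-1/2}$.

Next start from $R=0$ and $Q=q>0$, where case (a) applies. By \eqref{eq:W2}, the solution has $|W_2|\le1/2$ on $[0,1]$. Whenever $R\ge0$ in this interval, $\PP(\lambda>0\mid\nu)\ge1/2$ for $\nu>0$, so
\[
\frac{\dd R}{\dd\alpha}=\EE\big[\mathbf 1_{\lambda>0}\,\nu_+^2\big]-\frac{W_2R}{2}\ge\frac{1-R}{4}.
\]
Thus $R$ stays non-negative and $R(1)\ge1-\exp(-1/4)>1/5$, whatever the value of $q$. Now let $q=q_N$ tend to zero slowly enough. By Theorem~\ref{thm:ode}, the overlap after $N$ steps exceeds $1/5$ with probability tending to one.

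Both sequences have $S_0\to\diag(0,1)$, yet no single curve describes both.

\section{The original form of the alignment matrices}
\label{app:wa}

\citet{refinetti} write \eqref{eq:A} with $B_l^sx_s$ in place of $h_{l-2}^s$, where $B_2=I$ and $B_l=A_{l-2}\cdots A_1$ for $l\ge3$. Theorem~\ref{thm:wa} gives, for $j\ge1$,
\[
h_j=F_jA_jG_{j-1}A_{j-1}\cdots G_1A_1x,\qquad G_i=F_i^\top F_i .
\]
The two expressions therefore agree for $l=2$. For $l\ge3$ they agree whenever $G_1=\dots=G_{l-2}=I$.

In general the factors $G_i$ are needed. Take $L=3$, all widths equal to one, $F_1=2$, $F_2=1$, $x_t=1$ and $e_t=-1$. Running \eqref{eq:linear} gives $W_1^2=4\eta$, $W_2^2=2\eta^2$ and $W_3^3=8\eta^4$, where superscripts on $W$ denote time. This agrees with \eqref{eq:A}, whereas the expression without $G_1$ gives $2\eta^4$. The correction affects only the formula for $A_l$. The factorisation $W_l=F_lA_lF_{l-1}^\top$ holds as they state it.

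\end{document}
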